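# A Short Convergence Proof for Gradient Descent using Duality Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flynn proved a non-asymptotic convergence guarantee for gradient descent when the second derivative of the objective is controlled by a Finsler structure of at most exponential growth. We give a short proof of this theorem, with the same hypotheses, step sizes and constants. The decrease at each step follows from one integration by parts, and no exponential majorant of the objective is constructed or minimized. The same calculation covers an interval of inexact step sizes, including an explicit one. This is useful because, as we show by example, the exact line search need not have a solution.

## 1 Introduction

The classical analysis of gradient descent bounds the objective by a quadratic, minimizes the bound, and sums the resulting decreases [4, Section 1.2.3]. Many objectives admit no global quadratic bound, and exponential bounds have been used in its place in the study of generalized self-concordance [1, 5] and generalized smoothness [7]. Flynn [2, Theorem 2.5] gave a result of this kind for norms that vary from point to point, and applied it to multilayer neural networks.

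The usual way to prove such a result is to majorize and then minimize. Vankov et al. [7, Section 3] integrate to a closed-form exponential majorant, solve for its minimizer, and evaluate the minimum. Up to scaling, the answer is the rate function in Flynn's theorem. Tyurin [6, Lemma 4.5 and Corollary 4.6] treats more general majorants and writes their minimum as an integral over increments of the gradient norm, which is the closest precedent we know for the calculation below. Flynn's own proof is deferred to the 2017 version of [3], which we have not seen; the current version assumes a quadratic bound instead. Our comparison is therefore with the method of [6, 7], adapted to Flynn's hypotheses.

That adaptation needs two majorants: the one the algorithm minimizes, and a larger one whose minimum can be computed. Here we do without the second. We use only the first-order condition of the line search, which cancels the boundary term in an integration by parts. The growth condition then bounds the remaining integrand from below by an exact derivative. The integration by parts is classical, being the equality case of Young's inequality [8], and the final summation is the standard one from [4]. The proof relies only on one-variable calculus.

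## 2 Finsler Gradient Descent

We recall the setting of [2], keeping its numbering. Throughout, $W=\mathbb{R}^d$.

**Definition 2.1.** A *Finsler structure* is a family of norms $\|\cdot\|_w$ on $\mathbb{R}^d$, indexed by $w\in W$, such that $\|u\|_w$ is jointly continuous in $w$ and $u$. The dual norm of a linear functional $\ell$ is

$$\|\ell\|_w=\sup_{\|u\|_w=1}\ell(u). \tag{1}$$

**Definition 2.2.** A *duality structure* selects, for each $w$ and $\ell$, a vector $\rho(\ell)_w$ attaining this supremum. Thus $\|\rho(\ell)_w\|_w=1$ and $\ell(\rho(\ell)_w)=\|\ell\|_w$.

The first hypothesis limits how fast a selected vector can lengthen along its own line.

**Assumption 2.3.** *For some $\eta\ge0$, every vector $u=\rho(\ell)_w$ satisfies $\|u\|_{w+\lambda u}\le \|u\|_w\,e^{\eta|\lambda|}$ for all $\lambda\in\mathbb{R}$.*

The second concerns the objective $f:W\to\mathbb{R}$ along the search direction $\Delta w=\rho(\frac{\partial f}{\partial w}(w))_w$.

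**Assumption 2.4.** *The objective is twice differentiable and has a lower bound $f^*$. For some $L\ge0$,*

$$\left|\tfrac{\partial^2 f}{\partial w^2}(w-\lambda\Delta w)[\Delta w,\Delta w]\right|\le L\|\Delta w\|^2_{w-\lambda\Delta w}\qquad(w\in W,\ \lambda\ge0).$$

If $L=0$, then $f$ is affine on each search ray, so the lower bound forces every gradient to vanish. We therefore take $L>0$, as the formula for $g$ below requires.

**Theorem 2.5** (Flynn [2]). *Under Assumptions 2.3 and 2.4, consider a sequence*

$$w(n+1)=w(n)-\epsilon(n)\Delta(n), \tag{2}$$

*where $\Delta(n)=\rho(\frac{\partial f}{\partial w}(w(n)))_{w(n)}$ and, writing $x_n=\|\frac{\partial f}{\partial w}(w(n))\|_{w(n)}$,*

$$\epsilon(n)=\arg\min_{\epsilon}\left[-\epsilon x_n+L\int_0^\epsilon\!\!\int_0^u\|\Delta(n)\|^2_{w(n)-\lambda\Delta(n)}\,d\lambda\,du\right]. \tag{3}$$

*Put*

$$g(x)=\begin{cases}\frac1{2\eta}\left[\left(x+\frac L{2\eta}\right)\log\left(1+\frac{2\eta}Lx\right)-x\right]&\text{if }\eta>0,\\[4pt] \frac{x^2}{2L}&\text{if }\eta=0.\end{cases}$$

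*Then $x_n\to0$. Moreover, for every $\gamma>0$ and $n\ge1$,*

$$\min_{0\le i\le n-1}x_i\le\gamma\qquad\text{whenever}\qquad n\ge\frac{f(w(0))-f^*}{g(\gamma)}.$$

**Proof.** We have $g(0)=0$ and $g'(x)=\frac1{2\eta}\log(1+\frac{2\eta}Lx)$, or $g'(x)=x/L$ if $\eta=0$. So on $[0,\infty)$ the function $g$ is strictly increasing, and $g'$ is the inverse of the increasing function $t\mapsto L\int_0^te^{2\eta\lambda}d\lambda$.

Fix an iteration, drop the index $n$, and set

$$\varphi(t)=f(w-t\Delta),\qquad H(t)=L\int_0^t\|\Delta\|^2_{w-\lambda\Delta}\,d\lambda .$$

The derivative $H'$ is continuous and positive. The line search and the two assumptions each give one relation.

- **(a)** The bracket in (3) has derivative $H-x$. Hence $H(\epsilon)=x$, and in particular $\epsilon\ge0$.
- **(b)** We have $\varphi'(0)=-x$, and $\varphi''\le H'$ on $[0,\infty)$ by Assumption 2.4. Hence $-\varphi'(t)\ge x-H(t)$ for $t\ge0$.
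- **(c)** Since $\|\Delta\|_w=1$, Assumption 2.3 gives $H(t)\le L\int_0^te^{2\eta\lambda}d\lambda$ for $t\ge0$. That is, $t\ge g'(H(t))$.

Now integrate by parts, noting that the boundary term $\epsilon\,(x-H(\epsilon))$ vanishes by (a):

$$\varphi(0)-\varphi(\epsilon)\overset{\text{(b)}}{\ge}\int_0^\epsilon\big(x-H(t)\big)\,dt=\int_0^\epsilon t\,H'(t)\,dt\overset{\text{(c)}}{\ge}\int_0^\epsilon g'(H(t))\,H'(t)\,dt=g(x). \tag{4}$$

Summing over the iterations gives $\sum_i g(x_i)\le f(w(0))-f^*$. So if $x_i>\gamma$ for $n\ge1$ distinct indices $i$, then $n\,g(\gamma)<f(w(0))-f^*$. This proves the iteration bound. It also shows that each $\gamma>0$ is exceeded only finitely often, so $x_n\to0$. ∎

## 3 Application to Inexact Line Searches

Exactness of the line search entered only through (a). For an arbitrary step $t\ge0$, the calculation (4) with its boundary term retained reads

$$f(w)-f(w-t\Delta)\ \ge\ t\,\big(x-H(t)\big)+g(H(t)). \tag{5}$$

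This gives a range of step sizes with the same guarantee.

**Proposition 3.1.** *Under Assumptions 2.3 and 2.4, the conclusions of Theorem 2.5 hold for any sequence (2) whose step $\epsilon$ at each iteration satisfies*

$$\epsilon\ge g'(x)\qquad\text{and}\qquad H(\epsilon)\le x. \tag{6}$$

*The explicit step $\epsilon=g'(x)$ always satisfies (6), and so does any solution of (3).*

**Proof.** Since $g'$ is increasing, (6) implies

$$g(x)-g(H(\epsilon))\le g'(x)\,\big(x-H(\epsilon)\big)\le\epsilon\,\big(x-H(\epsilon)\big).$$

By (5) the objective decreases by at least $g(x)$, and we sum as before.

If $\epsilon=g'(x)$, then (c) gives $g'(H(\epsilon))\le g'(x)$, so $H(\epsilon)\le x$. If $\epsilon$ solves (3), then $H(\epsilon)=x$, and (c) gives $\epsilon\ge g'(x)$. ∎

## 4 Example

Theorem 2.5, here as in [2], presupposes that the minimum in (3) is attained. We show that this cannot be deduced from the two assumptions. The norm we use is patterned on a two-variable example in [3].

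On $W=\mathbb{R}^2$, take

$$\|(a,b)\|_{(p,q)}=e^{-q}|a|+e^{-p}|b|,\qquad f(p,q)=\frac2{e^{2p}+e^{2q}}>0 .$$

Let $\rho(\ell)_w$ be a vertex of the unit ball at which $\ell$ is largest, with one exception. At $w=0$ the derivative of $f$ is $\ell_0(a,b)=-a-b$, and we select the maximizer $\Delta=\rho(\ell_0)_0=(-\frac12,-\frac12)$.

1. *Assumption 2.3 holds with $\eta=\frac12$.* A vertex is parallel to a coordinate axis, so its norm is constant along its own line. The exceptional vector satisfies $\|\Delta\|_{\lambda\Delta}=e^{\lambda/2}$.

2. *Assumption 2.4 holds with $L=1$.* With $\theta=\tanh(p-q)$ we have $f=e^{-2q}(1-\theta)$, and so
$$\left|\tfrac{\partial^2f}{\partial p^2}\right|=2|\theta|(1-\theta^2)\,e^{-2q}\le e^{-2q}=\|(1,0)\|^2_{(p,q)} .$$
By symmetry in $p$ and $q$, this covers all vertex directions. On the exceptional ray, $\varphi(t)=f(-t\Delta)=e^{-t}$, so $\varphi''(t)=e^{-t}=\|\Delta\|^2_{-t\Delta}$.

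3. *The line search at $w=0$ has no solution.* Here $x=1$, and the bracket in (3) equals $e^{-\epsilon}-1$, which is strictly decreasing.

Proposition 3.1 still applies. Its explicit step is $g'(1)=\log2$, which lowers $f$ by $\frac12$. The guaranteed decrease is $g(1)=2\log2-1\approx0.386$.

## 5 Discussion

The majorization argument is itself elementary, and the gain here is the removal of its computational part. That argument integrates the exponential twice to form a second majorant, compares the minima of the two majorants, solves for the minimizer of the second, and substitutes it back to recognize $g$. It must then check that $g$ is increasing. In our proof that last check, the differentiation of $g$, does the work of the other steps as well: once $g'$ is known, Assumption 2.3 becomes $g'(H(t))\le t$, and the decrease is the single line (4). That line treats $\eta=0$ and $\eta>0$ together, and it does not require the second derivative of $f$ to be continuous.
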